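# The smoothing error of group penalized quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Group penalized quantile regression is often fitted after replacing the check function by a pseudo-quantile loss with smoothing parameter $\delta$. This changes the objective value by $O(\delta)$. We ask how much it changes the estimate, and whether the same groups are selected. For the group-lasso penalty we give an answer on every data set. The error is either $O(\delta)$ or has exactly one of the orders $\delta^{2/3},\delta^{4/7},\delta^{8/15},\ldots$, and an integer $d$ read from the dual problem determines which. In the slow cases, smoothing selects $d-1$ layers of groups that no exact solution contains, and we find the size of each layer. Every rate occurs with a binary response and genotype predictors. In a random model with a discrete response, the rate $\delta^{2/3}$ occurs somewhere on the regularization path with probability tending to one. A pruning algorithm restores the rate $O(\delta)$ on all data sets. For group SCAD and group MCP, we show that no positive exponent is valid for all data sets.

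**Keywords** Error bound · Facial reduction · Group penalized regression · Pseudo-quantile · Tied observations · Variable selection

## 1 Introduction

Predictors in genetic studies come in natural groups, such as the markers of a gene or the indicators of a factor. Quantile regression (QR) with a group penalty selects the groups that act on a chosen part of the response distribution. Such data are often discrete, so that many observations can lie exactly on one regression surface.

Because the check function is not differentiable, fast solvers smooth it. Ouhourane et al. (2021) introduced group penalized pseudo quantile regression (GPQR), which combines two pseudo-quantile losses with the group lasso (Glasso), group SCAD (GSCAD) and group MCP (GMCP) penalties. Sherwood and Li (2022) use a related Huber approximation. Proposition 1 of Ouhourane et al. justifies the substitution: the smoothed estimate minimizes the exact objective up to $O(\delta)$. An analyst, however, reports coefficients and selected groups, and the proposition controls neither. Their applications, which include genotypes and a binary response, make it natural to ask what happens to these when there are ties.

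Without groups, the exact problem is a linear program and the coefficient error is $O(\delta)$; see Madsen and Nielsen (1993), Li and Swetits (1998) and Chen (2007). The Glasso penalty is not polyhedral, so these arguments do not extend to it. Statistical analyses of smoothed QR, such as Tan et al. (2022), measure the distance to a population parameter and assume a conditional density.

For group norms, the available tool is quadratic growth (Zhou and So 2017; Drusvyatskiy and Lewis 2018), which turns an objective error $\delta$ into a coefficient error $\sqrt\delta$. The closest results concern group-sparse inverse problems. Fadili et al. (2021) proved the square-root rate in the noise level whenever the noiseless solution is unique. Nghia et al. (2024, 2026) characterized when the rate is linear and gave examples in which it is not. To our knowledge, this literature has not identified the rates between the two extremes.

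In this work, we show that the Glasso smoothing error is always $o(\sqrt\delta)$ and that the rates slower than $\delta$ form a discrete sequence. We determine the rate of each data set, without assuming uniqueness. We also describe the falsely selected groups, remove them algorithmically, and show that the non-convex penalties behave much worse.

Three ingredients are borrowed. Smoothing regularizes the dual problem (Nesterov 2005). Convex quadratic systems have error bounds with exponents $2^{-j}$ (Wang and Pang 1994), which can be obtained by facial reduction (Borwein and Wolkowicz 1981; Sturm 2000). Such error bounds control regularized solutions from above (Friedlander and Tseng 2007). Here these tools give upper bounds on the dual variable. The new step is a recursion for the group norms that can be run in both directions, and so gives matching bounds on the coefficients.

Section 2 states the general results and the algorithm. Section 3 analyzes two scenarios, and Sect. 4 is a discussion. All proofs are in the Supplementary material.

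## 2 Pseudo quantile regression and its smoothing error

Let $y\in\mathbb R^n$, $n\ge2$, be the response, and let $X=(\mathbf 1,X_1,\ldots,X_K)$ be the design, with rows $x_i^\top$. Group $k$ has $p_k$ columns and weight $w_k>0$, by default $\sqrt{p_k}$. The intercept $\beta_0$ is unpenalized. Fix $\tau\in(0,1)$ and $\lambda>0$, and put $\lambda_k=n\lambda w_k$. After multiplication by $n$, the exact Glasso objective is

$$R(\beta)=\sum_{i=1}^n\rho_\tau(y_i-x_i^\top\beta)+\sum_{k=1}^K\lambda_k\|\beta_k\|,\qquad \rho_\tau(r)=\max_{\tau-1\le v\le\tau}vr, \tag{1}$$

where $\|\cdot\|$ is the Euclidean norm. Its set of minimizers $S$ is nonempty and compact. The GPQR objective $R_\delta$ replaces $\rho_\tau$ by

$$\Psi_\delta(r)=\max_{\tau-1\le v\le\tau}\{vr-\delta q(v)\}. \tag{2}$$

The losses $\Psi^{(1)}_{\tau,\delta}$ and $\Psi^{(2)}_{\tau,\delta}$ of Ouhourane et al. correspond, respectively, to

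$$q(v)=\frac{v_+^2}{2\tau}+\frac{v_-^2}{2(1-\tau)}\qquad\text{and}\qquad q(v)=\frac{v^2}{2}. \tag{3}$$

Except in Sect. 2.2, $q$ may be any strictly convex, continuously differentiable function on $[\tau-1,\tau]$.

We write $\hat\beta(\delta)$ for an arbitrary minimizer of $R_\delta$. The notation $a\lesssim b$ means $a\le cb$ for all small $\delta$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Constants may depend on the data, the tuning parameters and $q$, but not on $\delta$ or on the choice of minimizer.

The dual of (1) maximizes $y^\top u$ over

$$C=\{u\in[\tau-1,\tau]^n:\ \mathbf 1^\top u=0,\ \|X_k^\top u\|\le\lambda_k\text{ for all }k\}.$$

Let $F$ be the set of dual solutions, let $Q(u)=\sum_iq(u_i)$, and let $u^\circ$ be the unique minimizer of $Q$ on $F$. Put $A=\{k:\|X_k^\top u^\circ\|=\lambda_k\}$ and $\ell_k(h)=-\langle X_k^\top u^\circ,X_k^\top h\rangle$. Then

$$\|X_k^\top(u^\circ+h)\|^2-\lambda_k^2=\|X_k^\top h\|^2-2\ell_k(h),\qquad k\in A. \tag{4}$$

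Linearizing $C$ at $u^\circ$ gives the polyhedral cone

$$T_0=\{h:\ \mathbf 1^\top h=0,\ \ \ell_k(h)\ge0\ (k\in A),\ \ h_i\le0\text{ if }u_i^\circ=\tau,\ \ h_i\ge0\text{ if }u_i^\circ=\tau-1\}.$$

Set $I_0=\emptyset$ and $T_1=\{h\in T_0:y^\top h=0\}$. For $j\ge1$, define

$$I_j=\{k\in A:\ \ell_k=0\text{ on }T_j\},\qquad T_{j+1}=\{h\in T_j:\ X_k^\top h=0\text{ for all }k\in I_j\}. \tag{5}$$

The cones $T_j$ decrease and the sets $I_j$ increase. We call $I_j\setminus I_{j-1}$ the $j$th *layer*, and we call $g$ a *descent direction* if $\nabla Q(u^\circ)^\top g<0$. The *depth* of the problem is

$$d=\#\{j\ge1:\ T_j\text{ contains a descent direction}\}.$$

Given $u^\circ$, the layers and the depth can be found by linear programming. The next proposition gives their basic properties.

**Proposition 1**

1. *A group that is nonzero in some exact solution belongs to $I_1$.*
2. *Each of the first $d$ layers contains a group with $\operatorname{rank}X_k\ge2$. Moreover, $d\le\min(K,n-2)$.*
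3. *For each $X$ there is a finite union of proper subspaces of $\mathbb R^n$ such that every $y$ outside it has $d\le1$, for all $\tau$ and $\lambda$.*

The proof is in Sect. 1 of the Supplementary material. It shows that $d\ge2$ requires a tie, in the sense that the interpolated observations are linearly dependent on the selected columns.

### 2.1 Smoothing error with the group-Lasso penalty

The depth determines the error.

**Theorem 1** *If $d=0$, then $\operatorname{dist}(\hat\beta(\delta),S)=O(\delta)$. If $d\ge1$, then*

$$\operatorname{dist}(\hat\beta(\delta),S)\asymp\delta^{\,2^{d-1}/(2^d-1)}.$$

Thus the error is always $o(\sqrt\delta)$, and orders such as $\delta^{3/4}$ or $\delta\log(1/\delta)$ never occur. By Proposition 1, the error is $O(\delta)$ almost surely when $y$ has a density given $X$.

The next theorem shows that a slow rate always comes with errors of selection.

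**Theorem 2** *Let $d\ge1$. For $j=1,\ldots,d$,*

$$\sum_{k\in I_j\setminus I_{j-1}}\|\hat\beta_k(\delta)\|\asymp\delta^{\,(2^d-2^{d+1-j})/(2^d-1)},$$

*and the groups outside $I_d$ have norm $O(\delta)$. In particular, for all small $\delta$, GPQR selects at least $d-1$ groups that vanish in every exact solution.*

For $d=3$, the three layers have sizes of order $1$, $\delta^{4/7}$ and $\delta^{6/7}$. Both theorems are proved in Sect. 2 of the Supplementary material.

### 2.2 Smoothing error with the GSCAD and GMCP penalties

Here the penalty in $R$ and $R_\delta$ is $n\sum_kw_kP(\|\beta_k\|)$, where $P(0)=0$ and

$$P'(t)=(\lambda-t/\theta)_+\quad(\text{GMCP},\ \theta>1),\qquad P'(t)=\min\Big\{\lambda,\frac{(\theta\lambda-t)_+}{\theta-1}\Big\}\quad(\text{GSCAD},\ \theta>2).$$

The $O(\delta)$ bound on objective values holds for these penalties as well. For the coefficients, no exponent works on all data sets, even if both problems are solved globally.

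**Theorem 3** *Let $\tau=1/2$. Fix either penalty, its parameters $\lambda$ and $\theta$, and an integer $m\ge2$. There is a data set with at most $2m$ groups, of size at most two and with default weights, for which $R$ has a unique global minimizer $\beta^*$ and*

$$\|\hat\beta(\delta)-\beta^*\|\asymp\delta^{1/(2m-1)}$$

*for both losses in (3) and every global minimizer $\hat\beta(\delta)$ of $R_\delta$.*

The construction is in Sect. 3 of the Supplementary material.

### 2.3 Implementation

We return to the Glasso penalty. By Theorem 1, the falsely selected groups eventually have norm below $\sqrt\delta$, whatever the depth. We therefore threshold at that level and refit. Thresholds that dominate the error are a familiar device for identifying active constraints (Facchinei et al. 1998).

**Algorithm 1** Pruned GPQR with the Glasso penalty

1. Set $\mathcal G=\{1,\ldots,K\}$.
2. Compute a minimizer $\tilde\beta$ of $R_\delta$ with the groups outside $\mathcal G$ held at zero.
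3. Remove from $\mathcal G$ every $k$ with $\|\tilde\beta_k\|\le\sqrt\delta$.
4. If a group was removed, go to step 2. Otherwise return $\tilde\beta(\delta)=\tilde\beta$.

The algorithm makes at most $K+1$ fits, all with the same $\delta$. It needs neither $u^\circ$ nor $d$.

**Theorem 4** *For every data set, $\operatorname{dist}(\tilde\beta(\delta),S)=O(\delta)$. For all small $\delta$, the groups selected by $\tilde\beta(\delta)$ are exactly those selected by some exact solution.*

The proof is in Sect. 4 of the Supplementary material.

## 3 Worked scenarios

We treat two scenarios analytically. The first shows that every depth occurs. The second shows that depth two arises under random sampling.

### 3.1 Setting of scenarios 1 and 2

#### 3.1.1 Setting of scenario 1

Take $K\ge2$ groups and $n=K+2$ subjects, indexed by $0,\ldots,K+1$, with coordinate vectors $e_0,\ldots,e_{K+1}$. Let $y=e_0$ and

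$$X_1=(e_0,\ e_1),\qquad X_k=(e_0-e_{k-1},\ e_k)\quad(1<k<K),\qquad X_K=(e_0-e_{K-1},\ e_0-e_K).$$

Then add one to every entry of these matrices. The response is binary, and each group consists of two genotypes coded in $\{0,1,2\}$. We use the default weights. The design adapts the chains of quadratic constraints known from the theory of error bounds (Wang and Pang 1994; Sturm 2000). The case $K=2$ resembles Example 3.4 of Nghia et al. (2024).

#### 3.1.2 Setting of scenario 2

Let $(a_i,y_i)$, $i\le n$, be independent copies of a factor with $J\ge3$ levels, each of positive probability, and a response $Y$. At each level $a$, suppose that the conditional quantile $\xi_a$ is an atom, with

$$\Pr(Y<\xi_a\mid a)<\tau<\Pr(Y\le\xi_a\mid a).$$

For a count response this holds for all but countably many $\tau$. Define

$$c_a=\frac{(1-\tau)\Pr(Y<\xi_a\mid a)-\tau\Pr(Y>\xi_a\mid a)}{\Pr(Y=\xi_a\mid a)}\in(\tau-1,\tau),$$

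and assume that the $J$ points $(\xi_a,c_a)$ are not collinear.

Group 1 consists of $J-1$ indicators for the factor. Group 2 is pure noise: $X_2$ is an $n\times p$ matrix of independent $N(0,1)$ entries, independent of the rest, with $p/(n\log n)\to\infty$. We use the default weights.

### 3.2 Results of scenarios 1 and 2

**Proposition 2** *In Scenario 1, let $\tau$ be arbitrary and $\sqrt2\,n\lambda<\min\{\tau,(1-\tau)/2\}$. The exact solution is unique and selects only group 1. The depth is $d=K=n-2$, and the $j$th layer is $\{j\}$.*

Hence GPQR selects all $K$ groups for every small $\delta$. The bound on $d$ in Proposition 1 is attained, and no exponent above $1/2$ is valid for all data sets. Replicating all subjects equally changes neither estimator, so the same rates occur with more observations than predictors.

**Proposition 3** *In Scenario 2, with probability tending to one as $n\to\infty$, there is a $\lambda>0$ at which $d=2$, the exact solution $\beta^*$ is unique, $\beta_2^*=0$, and*

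$$\|\hat\beta(\delta)-\beta^*\|\asymp\|\hat\beta_2(\delta)\|\asymp\delta^{2/3}.$$

The proofs are in Sects. 5 and 6 of the Supplementary material.

## 4 Discussion

One bound on objective values covers three different behaviors of the estimate. With the Glasso penalty and a continuous response, the error is $O(\delta)$. With ties it can have any of the orders $\delta^{2/3},\delta^{4/7},\ldots$, and the loss of accuracy disappears once the false groups are pruned. With GSCAD and GMCP, the exponent can be arbitrarily small. Pruning does not help there, since every group is nonzero in our construction.

Our results concern a fixed data set as $\delta\to0$. The constants are not uniform in the data, so they do not assess a particular choice such as $\delta=1$. The value of $\lambda$ in Proposition 3 depends on the sample, whereas Proposition 2 holds on an interval of values. We have not determined the full set of exponents for the non-convex penalties.

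---

# Supplementary material

We use two standard facts. First, a linear function that is nonnegative and not identically zero on a convex set is positive on its relative interior ($\operatorname{ri}$). Second, we use the bound of Hoffman (1952). If the $\mathcal P_j$ are finitely many polyhedra, the $L_j$ are affine maps, and $\mathcal P=\{x:L_jx\in\mathcal P_j\text{ for all }j\}$ is nonempty, then there is a constant $c$ such that

$$\operatorname{dist}(x,\mathcal P)\le c\sum_j\operatorname{dist}(L_jx,\mathcal P_j)\qquad\text{for all }x.$$

## 1 Proof of Proposition 1

For $u\in C$, any $\beta$, and $r=y-X\beta$,

$$R(\beta)-y^\top u=\sum_i\big[\rho_\tau(r_i)-u_ir_i\big]+\sum_k\big[\lambda_k\|\beta_k\|-u^\top X_k\beta_k\big], \tag{A-1}$$

and every bracket is nonnegative. The subgradient condition at a minimizer of $R$ supplies a $u\in C$ for which all brackets vanish. Hence the brackets all vanish if and only if $\beta\in S$ and $u\in F$.

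Let $\mathcal N(u)$ be the normal cone of the box $[\tau-1,\tau]^n$ at $u$. Put $\Gamma_k=\mathbb R_+X_k^\top u^\circ$ for $k\in A$, and $\Gamma_k=\{0\}$ otherwise. Then

$$S=\{\beta:\ y-X\beta\in\mathcal N(u^\circ),\ \beta_k\in\Gamma_k\text{ for }k=1,\ldots,K\}. \tag{A-2}$$

*Part 1.* Let $\bar\beta\in S$ have residual $\bar r$. For $h\in T_1$, (A-2) gives

$$0=y^\top h=\sum_i\bar r_ih_i-\sum_{k\in A}\frac{\|\bar\beta_k\|}{\lambda_k}\ell_k(h).$$

Here $\bar r_ih_i\le0$ and $\ell_k(h)\ge0$, so every term vanishes. Thus $\bar\beta_k\ne0$ implies $k\in I_1$. Also, $\bar r_i\ne0$ implies $h_i=0$.

*Part 2.* Suppose that $T_j$ contains a descent direction $g$, where $j\ge1$. We may take $g\in\operatorname{ri}T_j$, so that $\ell_k(g)>0$ for $k\in A\setminus I_j$. If $T_{j+1}=T_j$, then also $X_k^\top g=0$ for $k\in I_j$. By (4), $u^\circ+tg\in F$ for small $t>0$, which contradicts the minimality of $Q(u^\circ)$.

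Hence there are $k\in I_j$ and $h\in T_j$ with $X_k^\top h\ne0$. It follows that $\dim T_{j+1}<\dim T_j$ and, by (5), that $k\notin I_{j-1}$. The nonzero vectors $X_k^\top h$ and $X_k^\top u^\circ$ are orthogonal, so $\operatorname{rank}X_k\ge2$. This also gives $d\le K$.

If $y$ is constant, then $-u^\circ\in T_1$ and $\ell_k(-u^\circ)=\lambda_k^2>0$ on $A$. In that case $I_1=\emptyset$ and $d=0$. Otherwise $T_1\subset\{\mathbf 1,y\}^\perp$ has dimension at most $n-2$, and the dimension drops $d$ times.

*Part 3.* For a set $E$ of rows and a set $\mathcal G$ of groups, let $X_{E,\mathcal G}$ be the corresponding submatrix, intercept included. Whenever its rows are linearly dependent, exclude the proper subspace $\{y:y_E\in\operatorname{range}X_{E,\mathcal G}\}$.

Suppose that $y$ is not excluded. Let $E$ and $\mathcal G$ be the zero residuals and the nonzero groups of some $\bar\beta\in S$. The rows of $X_{E,\mathcal G}$ are then independent. By Part 1, every $h\in T_2$ vanishes off $E$ and satisfies $X_{E,\mathcal G}^\top h_E=0$. So $T_2=\{0\}$ and $d\le1$. □

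## 2 The error analysis: proofs of Theorems 1 and 2

For $u\in C$, let $\varepsilon(u)=y^\top(u^\circ-u)\ge0$.

*Dual error bound.* We first show that for each $j\ge0$ there is a constant $c_j$ such that

$$\operatorname{dist}(u-u^\circ,T_{j+1})\le c_j\,\varepsilon(u)^{2^{-j}}\qquad\text{for all }u\in C. \tag{A-3}$$

By (4), $h=u-u^\circ$ lies in $T_0$. Since $y^\top h=-\varepsilon(u)$, Hoffman's bound gives the case $j=0$. For $j\ge1$ and $k\in I_j$, the function $\ell_k$ vanishes on $T_j$, so (4) gives

$$\|X_k^\top h\|^2\le2\ell_k(h)\le c\operatorname{dist}(h,T_j).$$

Hoffman's bound and the boundedness of $C$ now yield $\operatorname{dist}(h,T_{j+1})\le c'\operatorname{dist}(h,T_j)^{1/2}$. Induction proves (A-3).

*Optimality conditions.* Write $\beta=\hat\beta(\delta)$. It stays bounded as $\delta\to0$, because $R$ is coercive and $|R_\delta-R|\le n\delta\max|q|$. Put

$$r=y-X\beta,\qquad u_i=\Psi_\delta'(r_i),\qquad h=u-u^\circ,\qquad\mu_k=\|\beta_k\|/\lambda_k.$$

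Stationarity gives $u\in C$ and $\beta_k=\mu_kX_k^\top u$, with $\|X_k^\top u\|=\lambda_k$ whenever $\mu_k>0$. Since $u_i$ attains the maximum in (2), the vector $\nu=r-\delta\nabla Q(u)$ lies in $\mathcal N(u)$. Thus

$$y-\delta\nabla Q(u)=\beta_0\mathbf 1+\sum_k\mu_kX_kX_k^\top u+\nu. \tag{A-4}$$

Let $\Delta=Q(u^\circ)-Q(u)$. Convexity gives $-\nabla Q(u)^\top h\le\Delta$, and we have $\nu^\top h\ge0$. Taking the inner product of (A-4) with $h$, we obtain

$$\varepsilon(u)+\sum_k\mu_k\langle X_k^\top u,X_k^\top h\rangle\le\delta\Delta. \tag{A-5}$$

Each term on the left is nonnegative, because $\|X_k^\top u^\circ\|\le\lambda_k$. So $\Delta\ge0$ and $\varepsilon(u)\to0$. Every limit point of $u$ therefore minimizes $Q$ on $F$, and $u\to u^\circ$. For small $\delta$ it follows that

$$\mu_k=0\quad(k\notin A),\qquad\nu\in\mathcal N(u^\circ). \tag{A-6}$$

*Size of the perturbation.* Let $d'=\max(d,1)$, $N=2^{d'}$ and $s=\delta^{N/(N-1)}$. The cone $T_{d'+1}$ has no descent direction. By convexity, (A-3) and (A-5),

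$$\Delta\le-\nabla Q(u^\circ)^\top h\lesssim\operatorname{dist}(h,T_{d'+1})\lesssim\varepsilon(u)^{1/N}\le(\delta\Delta)^{1/N}.$$

Hence $\delta\Delta\lesssim s$. If $\mu_k>0$, then $X_k^\top u$ and $X_k^\top u^\circ$ have the same norm, so $\langle X_k^\top u,X_k^\top h\rangle=\frac12\|X_k^\top h\|^2$. Now (A-5) gives

$$\sum_k\mu_k\|X_k^\top h\|^2\lesssim s. \tag{A-7}$$

*Upper bound in Theorem 1.* By (A-6), $\operatorname{dist}(r,\mathcal N(u^\circ))\le\delta\|\nabla Q(u)\|\lesssim\delta$. By (A-6), (A-7) and the boundedness of $\mu_k$,

$$\operatorname{dist}(\beta_k,\Gamma_k)\le\mu_k\|X_k^\top h\|\lesssim\sqrt s.$$

Hoffman's bound applied to (A-2) yields

$$\operatorname{dist}(\beta,S)\lesssim\delta+\sqrt s\lesssim\delta^{\,2^{d'-1}/(2^{d'}-1)}.$$

*The recursion.* From now on $d\ge1$, so that $\delta=s^{1-2^{-d}}$. Define $M_j=\sum_{k\notin I_j}\mu_k$.

Fix $j\ge1$ and $g\in T_j$. Then $y^\top g=\mathbf 1^\top g=0$, and $X_k^\top g=0$ for $k\in I_{j-1}$. Also $\nu^\top g\le0$ by (A-6). Take the inner product of (A-4) with $g$ and substitute $u=u^\circ+h$ in the sum. This gives

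$$\sum_{k\in A}\mu_k\ell_k(g)-\delta\nabla Q(u)^\top g\ \le\sum_{k\notin I_{j-1}}\mu_k\langle X_k^\top h,X_k^\top g\rangle\ \lesssim\ \sqrt{M_{j-1}\,s}, \tag{A-8}$$

where the last step uses the Cauchy–Schwarz inequality and (A-7).

We use (A-8) twice. If $g\in\operatorname{ri}T_j$, then $\ell_k(g)>0$ on $A\setminus I_j$, and therefore

$$M_j\lesssim\delta+\sqrt{M_{j-1}\,s}. \tag{A-9}$$

If $j=d$ and $g$ is a descent direction, then $-\nabla Q(u)^\top g$ has a positive limit and all $\ell_k(g)\ge0$ on $A$. Therefore

$$M_{d-1}\gtrsim\delta^2/s=s^{1-2^{-(d-1)}}. \tag{A-10}$$

*Proof of Theorem 2.* Starting from $M_0\lesssim1$, (A-9) gives $M_j\lesssim s^{1-2^{-j}}$ for $0\le j\le d$. In particular $M_d\lesssim\delta$.

For the reverse bounds, suppose that $M_j\gtrsim s^{1-2^{-j}}$ for some $1\le j\le d-1$. Then $\delta=o(M_j)$, and (A-9) gives

$$M_{j-1}\gtrsim M_j^2/s\gtrsim s^{1-2^{-(j-1)}}.$$

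Descending from (A-10), we find $M_j\asymp s^{1-2^{-j}}$ for $0\le j\le d-1$. For $1\le j\le d$ we then have $M_j=o(M_{j-1})$, so

$$M_{j-1}-M_j\asymp s^{1-2^{1-j}}=\delta^{\,(2^d-2^{d+1-j})/(2^d-1)}.$$

This is the stated size of layer $j$. Layers $2,\ldots,d$ vanish on $S$ by Proposition 1.

*Lower bound in Theorem 1.* If $d\ge2$, then $\operatorname{dist}(\beta,S)\gtrsim M_1\asymp\sqrt s$, since the groups outside $I_1$ vanish on $S$.

If $d=1$, the first inequality of (A-8), with a descent direction, gives $\sum_k\mu_k\|X_k^\top h\|\gtrsim\delta$. When $\mu_k>0$ and $\delta$ is small, $X_k^\top u$ and $X_k^\top u^\circ$ have equal length and form an acute angle. Hence

$$\operatorname{dist}(\beta,S)\ge\operatorname{dist}(\beta_k,\Gamma_k)\ge\mu_k\|X_k^\top h\|/\sqrt2.$$

Summing over $k$ gives $\operatorname{dist}(\beta,S)\gtrsim\delta$. □

## 3 Proof of Theorem 3

Write $b$ for the penalized coefficients, and put $\Pi(b)=\sum_kw_kP(\|b_k\|)$.

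*A line on which the penalty is flat.* We construct a point $b^*$, near which $\Pi$ is analytic, and a direction $v$ with no zero coordinate, such that

$$f(z):=\Pi(b^*+zv)=f(0)+cz^{2m}+O(z^{2m+1}),\qquad c>0, \tag{A-11}$$

$$\kappa:=\sum_jv_j^2\,\partial_j\Pi(b^*)\,\big(\nabla^2\Pi(b^*)v\big)_j\ne0. \tag{A-12}$$

The sum in (A-12) runs over single coordinates.

Let $\phi(x)=\sqrt{1+x^2}$ and $\Phi(x)=(\phi^{(3)}(x),\ldots,\phi^{(2m)}(x))$. The convex cone generated by the vectors $\Phi(x)$, $x\in\mathbb R$, is all of $\mathbb R^{2m-2}$. Otherwise, some nontrivial combination of these derivatives would be nonnegative on $\mathbb R$. Each of them has integral zero, so the combination would vanish identically. That is impossible, since $\phi^{(j)}(x)$ has exact order $x^{-j-1}$ as $x\to\infty$.

By Carathéodory's theorem, there are at most $2m-2$ points $x_k$ and numbers $\gamma_k>0$ with $\sum_k\gamma_k\Phi(x_k)=(0,\ldots,0,1)$. For each of them, take a group of size two moving along the line

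$$z\mapsto s\gamma_kU(x_k+z,\,1)^\top,$$

where $U$ is the rotation by $\pi/4$ and $s>0$ is small. Near $z=0$, its norm $s\gamma_k\phi(x_k+z)$ lies in $(0,\lambda)$. On that interval $P(t)$ equals $\lambda t$ or $\lambda t-t^2/(2\theta)$.

Consider the total contribution of these groups to $f$. Because $\phi^2$ is quadratic, its derivatives of orders $3,\ldots,2m-1$ vanish at zero, and that of order $2m$ is positive. Its first derivative is $f_1=O(s)$. Its second derivative $f_2$ is positive and of exact order $s$.

To cancel $f_1$ and $f_2$, add two singleton groups moving along $t_++\sigma z$ and $t_--2\sigma z$, with $t_\pm\in(\lambda,\theta\lambda)$. On this interval $P''$ is a negative constant $-\chi$, and $P'$ ranges over an interval $(0,\pi_0)$. Put $\pi_\pm=P'(t_\pm)$. Then (A-11) holds provided that

$$5\chi\sigma^2=f_2,\qquad\pi_+-2\pi_-=-f_1/\sigma.$$

The first equation defines $\sigma>0$ and makes $f_1/\sigma=O(\sqrt s)$. For small $s$, the solutions of the second equation therefore form a nondegenerate segment in $(0,\pi_0)^2$. The singletons contribute $-\chi\sigma^3(\pi_+-8\pi_-)$ to $\kappa$, which is not constant on this segment. So (A-12) can be arranged too.

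*The data.* Let $p$ be the length of $b$ and $n=p+2$. Define

$$H(\zeta)=n\,\Pi(b_1^*+v_1\zeta_1,\ldots,b_p^*+v_p\zeta_p),$$

with indices now denoting coordinates. The function $\Pi$ is Lipschitz, and (A-11) and (A-12) survive a positive rescaling of $v$. We may thus assume that $H$ is $\frac14$-Lipschitz for the maximum norm. Choose $\eta>0$ such that $f(z)>f(0)$ for $0<|z|\le\eta$.

Observation $j\le p$ has response $-b_j^*/v_j$. Its only nonzero predictor is the $j$th, which equals $-1/v_j$. The last two observations have zero predictors and responses $\pm\eta$.

Let $z$ be the intercept and $r\in\mathbb R^p$ the first $p$ residuals. Then $b_j=b_j^*+v_j(z+r_j)$, so $(z,r)$ is an affine coordinate system. In these coordinates,

$$R=\tfrac12\|r\|_1+\max(|z|,\eta)+H(z\mathbf 1+r)\ \ge\ \tfrac14\|r\|_1+\max(|z|,\eta)+nf(z),$$

with equality at $r=0$. Since $nf$ is $\frac14$-Lipschitz, the choice of $\eta$ makes $(z,r)=(0,0)$ the unique global minimizer.

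*The smoothed minimizer.* By coercivity and uniform approximation, global minimizers $(z,r)$ of $R_\delta$ tend to $(0,0)$. For small $\delta$, the last two residuals lie in the linear parts of $\Psi_\delta$, and their scores cancel. Stationarity reads

$$\mathbf 1^\top\nabla H(z\mathbf 1+r)=0,\qquad\Psi_\delta'(r_j)=-\partial_jH(z\mathbf 1+r).$$

As $|\partial_jH|\le\frac14$, each $r_j$ lies in the quadratic part. There $\Psi'_\delta(r_j)=r_j/(\omega\delta)$, with $\omega=2$ for the first loss and $\omega=1$ for the second. Hence $r=-\omega\delta\nabla H(0)+o(\delta)$. Substituting this in the first equation gives

$$nf'(z)=\omega\delta\,\mathbf 1^\top\nabla^2H(0)\nabla H(0)+o(\delta)=\omega n^2\kappa\,\delta+o(\delta).$$

By (A-11) and (A-12), $|z|^{2m-1}\asymp\delta$. Since $r=O(\delta)$, the theorem follows. □

## 4 Proof of Theorem 4

Let $S_{\mathcal G}$ be the set of exact solutions that vanish on the groups outside $\mathcal G$, and call $\mathcal G$ *admissible* if $S_{\mathcal G}\ne\emptyset$. In that case $S_{\mathcal G}$ is the solution set of (1) restricted to $\mathcal G$. By compactness of $S$, there is $c_0>0$ such that

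$$\max_{k\notin\mathcal G}\|\beta_k\|\ge c_0\qquad\text{for all }\beta\in S\text{ and all inadmissible }\mathcal G.$$

Apply Theorem 1 to each of the finitely many admissible restricted problems. For small $\delta$, every fit on an admissible $\mathcal G$ is within $\sqrt\delta/2$ of some $\bar\beta\in S_{\mathcal G}$. A group removed in step 3 then has $\|\bar\beta_k\|\le\frac32\sqrt\delta<c_0$. So the new set is admissible as well, and by induction the algorithm visits only admissible sets.

At termination, $\|\bar\beta_k\|>\sqrt\delta/2$ for all $k\in\mathcal G$. Thus $\bar\beta\in S$ and $\tilde\beta(\delta)$ select the same groups. By Proposition 1, the final restricted problem has $I_1=\mathcal G$. Its second layer is empty, so its depth is at most one. Theorem 1 gives $\operatorname{dist}(\tilde\beta(\delta),S_{\mathcal G})=O(\delta)$, with a constant that can be taken common to the finitely many possible $\mathcal G$. □

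## 5 Proof of Proposition 2

All dual objects lie in $\mathbf 1^\perp$, so adding one to the entries of the $X_k$ does not affect them. Put $\Lambda=\sqrt2\,n\lambda$. The dual maximizes $u_0$ subject to the box constraint, $\mathbf 1^\top u=0$, and

$$u_0^2+u_1^2\le\Lambda^2,\qquad(u_0-u_{k-1})^2+u_k^2\le\Lambda^2\ \ (1<k<K),\qquad(u_0-u_{K-1})^2+(u_0-u_K)^2\le\Lambda^2.$$

Thus $u_0\le\Lambda$. Equality forces, in turn, $u_1=\cdots=u_{K-1}=0$, $u_K=\Lambda$ and $u_{K+1}=-2\Lambda$. This point is interior to the box, so it is $u^\circ$.

Every group is in $A$, with $\ell_1(h)=-\Lambda h_0$ and $\ell_k(h)=\Lambda(h_{k-1}-h_0)$ for $k\ge2$. Induction in (5) gives, for $1\le j\le K$,

$$T_j=\{h\in\mathbf 1^\perp:\ h_0=\cdots=h_{j-1}=0,\ \ h_i\ge0\text{ for }j\le i<K\},\qquad I_j=\{1,\ldots,j\},$$

and $T_{K+1}=\{0\}$. The vector $e_{K+1}-e_K\in T_K$ is a descent direction, because $q'(-2\Lambda)<q'(\Lambda)$. Hence $d=K$.

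By (A-2), an exact solution has zero residuals, and by Proposition 1 it uses only group 1. The columns of $(\mathbf 1,X_1)$ are independent, so it is unique. Since $y$ is not constant, group 1 is selected. □

## 6 Proof of Proposition 3

Statements in this proof hold with probability tending to one. We use the fact that $\|X_2X_2^\top/p-\mathrm{Id}_n\|_{\rm op}\to0$ in probability when $n/p\to0$ (Davidson and Szarek 2001). In particular,

$$\tfrac12\sqrt p\,\|v\|\le\|X_2^\top v\|\le\tfrac32\sqrt p\,\|v\|\qquad\text{for all }v\in\mathbb R^n. \tag{A-13}$$

*A candidate dual solution.* Put $t=n\lambda$, so that $\lambda_1=t\sqrt{J-1}$ and $\lambda_2=t\sqrt p$. Let $\beta^*$ have fitted values $\xi_{a_i}$ and $\beta_2^*=0$. The $\xi_a$ are not all equal, so $\beta_1^*\ne0$. Let $E_a=\{i:a_i=a,\ y_i=\xi_a\}$ and $E=\bigcup_aE_a$. Each $E_a$ has size of order $n$.

Let $\mathcal A_t$ be the affine space of vectors $u$ such that

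$$u_i=\tau-1\{y_i<\xi_{a_i}\}\quad(i\notin E),\qquad\mathbf 1^\top u=0,\qquad X_1^\top u=\lambda_1\beta_1^*/\|\beta_1^*\|.$$

The last two conditions fix the sum of $u$ over each level at a constant multiple of $t$. The direction space $L$ of $\mathcal A_t$ consists of the vectors supported on $E$ that sum to zero on each $E_a$.

Let $\bar u(t)$ be the point of $\mathcal A_t$ that is constant on each $E_a$. It is orthogonal to $L$ and affine in $t$. By the law of large numbers, its value on $E_a$ tends to $c_a$, uniformly for $0\le t\le2\sqrt n$. On this range $\|\bar u(t)\|^2\le n$. Also $\bar u(t)\ne0$, since the $c_a$ are not all zero.

Let $u(t)$ minimize $\|X_2^\top u\|$ over $\mathcal A_t$. If the columns of $V$ form an orthonormal basis of $L$ and $Z=X_2^\top V$, then

$$u(t)-\bar u(t)=-V(Z^\top Z)^{-1}Z^\top X_2^\top\bar u(t). \tag{A-14}$$

Condition on the pairs $(a_i,y_i)$. Because $\bar u(t)\perp L$, the Gaussian vector $X_2^\top\bar u(t)$ is independent of $Z$. Given $Z$ with smallest singular value at least $\sqrt p/2$, each coordinate of (A-14) is therefore centered normal with variance at most $4n/p$.

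Apply a union bound at $t=0$ and $t=2\sqrt n$. Since (A-14) is affine in $t$, its maximum norm is $O_P(\sqrt{n\log n/p})=o_P(1)$ on the whole range. Thus $u_i(t)=c_a+o_P(1)$ uniformly for $i\in E_a$, and these values lie in $(\tau-1,\tau)$.

*Choice of $\lambda$.* By (A-13), the continuous function $\|X_2^\top u(t)\|-t\sqrt p$ is positive at $t=0$ and negative at $t=2\sqrt n$. Fix a zero $t$. Then $u(t)\in C$, and all brackets in (A-1) vanish for the pair $(\beta^*,u(t))$. So $\beta^*\in S$ and $F\subset\mathcal A_t$. As $u(t)$ is the unique minimizer of $\|X_2^\top u\|$ on $\mathcal A_t$, we obtain $u^\circ=u(t)$ and $A=\{1,2\}$.

*The first layer.* By non-collinearity, there is $\gamma\in\mathbb R^J$ with

$$\sum_a\gamma_a=\sum_a\gamma_a\xi_a=0,\qquad\sum_a\gamma_ac_a=-1.$$

Let $h_i=\gamma_a/|E_a|$ on $E_a$ and $h_i=0$ off $E$. Then $\mathbf 1^\top h=y^\top h=0$. Since $y=X\beta^*$ on $E$, also $\ell_1(h)=0$. Moreover $\|u^\circ\|\,\|h\|=O_P(1)$, so

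$$\ell_2(h)/p=-h^\top u^\circ+o_P(1)=1+o_P(1).$$

Hence $h\in T_1$ and $2\notin I_1$. By Proposition 1, $I_1=\{1\}$. Every exact solution thus has $\beta_2=0$ and, by (A-2), zero residuals on $E$. So $S=\{\beta^*\}$.

*The depth.* The normal equations for $u(t)$ say that $\ell_2=0$ on $L$. The space $L$ is also orthogonal to $\mathbf 1$, $y$ and the columns of $X_1$, so $L\subset T_2$. It contains a descent direction unless $q'(u_i^\circ)$ is constant on each $E_a$. That would mean $u^\circ=\bar u(t)$ or, by (A-14), $Z^\top X_2^\top\bar u(t)=0$.

As $t$ varies, the vectors $\bar u(t)$ span a space $W\perp L$ of dimension at most two, which does not depend on $X_2$. The Gaussian matrix $Z^\top$ has $\dim L\ge2$ rows and is independent of the restriction of $X_2^\top$ to $W$. So $Z^\top X_2^\top$ is almost surely injective on $W$. Since $\bar u(t)\ne0$, the exceptional case is excluded for all $t$ in the range at once.

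Therefore $d\ge2$, and Proposition 1 gives $d=2$ with second layer $\{2\}$. Theorems 1 and 2 give the rates. □
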